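\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{hypothesis}{Hypothesis H}

\title{The Computational Price of Many Classes\\ for Margin Nearest Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a margin-regularized nearest-neighbor classifier is a vertex cover problem. With $k\ge3$ classes this problem is NP-hard, and the usual approximation doubles the margin risk. We show that the learner need not lose any factor. In every metric or semimetric space, a prototype tree built in one pass competes with the best classifier of margin $\gamma$ up to an excess risk of order $\sqrt{\binom{M+k-1}{k-1}/n}$, where $M$ is the $\gamma$-packing number and $n$ the sample size. Truncating the tree gives excess risk $\eps$ with $M^{O(1/\eps)}$ examples and time, for any number of classes.
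We then show that efficient learners must pay for the classes in examples. With unlimited computation, $O(M)$ examples give any fixed accuracy, whatever $k$ is. Assuming one-way functions and the hardness of noisy planted constraint satisfaction, no polynomial-time learner matches this once $k\ge225$. Under a stronger form of the latter assumption, $O(\log^2M)$ classes force $M^{3/2-o(1)}$ examples. The lower bounds allow the learner to output any classifier.
\end{abstract}

\section{Introduction}

Margin-based classification in metric spaces rests on a simple procedure \citep{LB04,GKK10}. One discards examples until any two with different labels are at distance at least $\gamma$, and then classifies by the nearest survivor. The discarded examples form a vertex cover of the graph of conflicting pairs. With two classes this graph is bipartite, and a minimum cover is found by matching.

\citet{KW14} carried the procedure over to $k$ classes, at two costs:
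\begin{itemize}
\item[(i)] Minimum vertex cover becomes NP-hard. Their efficient learner uses a greedy cover, and so competes with \emph{twice} the optimal margin risk, however large the sample.
\item[(ii)] Their risk bound grows with $k$, and they asked for the optimal dependence.
\end{itemize}
Either cost can be avoided by giving up something else. An exhaustive search over prototypes avoids both, in exponential time. A net at scale $\gamma/2$ avoids both, but replaces the packing number $M(\gamma)$, which is the true capacity of the problem, by $M(\gamma/2)$. The latter can be larger by a factor exponential in the dimension, and can be infinite when $M(\gamma)$ is a small constant. It is also of no use without the triangle inequality. We ask what a polynomial-time learner can achieve in terms of $M=M(\gamma)$ itself.

\paragraph{Main results.}
Let $R_\gamma$ be the least risk of a classifier with margin $\gamma$, where points inside the margin count as errors. Our first result (Theorem~\ref{thm:tree}) is an algorithm with a depth parameter $t\le k-1$ and expected risk at most
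\begin{equation}\label{eq:intro}
\rho_tR_\gamma+O\left(\sqrt{\frac{\binom{M+t}{t}}{n}}\right),
\qquad
\rho_t=1+\frac1t\left(1-\frac1{k-t}\right).
\end{equation}
It computes at most $M+t$ distances per training or test point. Since $\rho_{k-1}=1$, the factor in (i) disappears for every fixed $k$, with polynomial time and sample size. Since $\rho_t\le1+1/t$, we also get an approximation scheme that does not depend on $k$, even for $k=\infty$. The algorithm never computes a vertex cover. Its analysis rests on a symmetry between the test point and the prototypes that it meets (Lemma~\ref{lem:swap}).

Our second result is that the answer to (ii) depends on the learner's running time. For fixed accuracy, $O(M)$ examples suffice for every $k$ with unlimited computation, and for $k=2$ in polynomial time. Under average-case assumptions stated in Section~\ref{sec:assume}, they do not suffice in polynomial time for any $k\ge225$ (Theorem~\ref{thm:fixed}). When $k$ grows, even $M^{3/2-\zeta}\,2^{o(\sqrt k)}$ examples do not give excess risk $1/2k$, for any $\zeta>0$ (Theorem~\ref{thm:poly}). The hard spaces are metric spaces in which all scales in $(\gamma/2,\gamma]$ have the same packing number. Thus $\gamma/2$ is the largest scale at which efficient learners have a bound that is both $k$-free and linear in the packing number.

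\paragraph{Related work.}
Classifiers with a margin form a partial concept class in the sense of \citet{AHHM21}; see \citet{ALMW26} for a recent study in metric spaces. For two classes, \citet{Zou26} determined the optimal agnostic sample complexity of all such classes, and \citet{GK15} gave efficient margin learners in semimetric spaces. Nets were used for sample compression by \citet{GKN14}, and combined with plurality votes by \citet{KSU16,HKSW21}. The two baselines of Section~\ref{sec:base} are variations on these ideas.

For $k\ge3$ we know of no earlier efficient learner that competes with $R_\gamma$ from a sample polynomial in $M(\gamma)$. Better covers offer little. The factor can be lowered to $2-2/k$ \citep{Hoc83}, but no constant below $2$ is attainable for all $k$ under the Unique Games Conjecture \citep{KR08}, and NP-hardness at this threshold was recently announced \citep{OAI26a}. Table~\ref{tab} compares the guarantees.

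Our tree resembles condensed nearest neighbors \citep{Hart68}, ripple-down rules \citep{CJ90} and boundary trees \citep{Mathy15}. Its recursion into neighborhoods, and the bound on its size, are those of Ramsey theory \citep{ES35,BH92}. The symmetry argument is related to the analysis of random pivots by \citet{ACN08}.

Trade-offs between time and sample size for improper learners were derived from random constraint satisfaction by \citet{DLS13}; there are barriers to basing such results on NP-hardness alone \citep{ABX08}. Our spaces adapt the conflict graph of \citet{FGLSS96}, with random sparsification as in \citet{BS92}. The new difficulty is that a space with a small packing number has many close pairs, and close pairs tend to reveal labels.

\begin{table}[t]
\centering
\begin{tabular}{l|l|l|l}
Learner & factor $\rho$ & capacity $B$ & efficient\\
\hline
\rule{0pt}{3ex}\citet{KW14}$^\dagger$ & $2$ & $(32/\gamma)^D\log k$ & yes\\
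\rule{0pt}{3ex}exhaustive search & $1$ & $M\log(en/M)$ & no\\
\rule{0pt}{3ex}net at half scale$^\dagger$ & $1$ & $M(\gamma/2)$ & yes\\
\rule{0pt}{3ex}this paper, depth $t$ & $1+1/t$ & $\binom{M+t}{t}$ & yes\\
\rule{0pt}{3ex}this paper, depth $k-1$ & $1$ & $\binom{M+k-1}{k-1}$ & yes
\end{tabular}
\caption{Bounds of the form $\rho R_\gamma+O(\sqrt{B/n})$. Here $M=M(\gamma)$, and $D$ is the doubling dimension of a space of diameter $1$. $(^\dagger)$ Needs the triangle inequality.}
\label{tab}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Metric and semimetric spaces.}
Let $d:\X\times\X\to[0,\infty)$ be measurable and symmetric, with $d(x,x)=0$. We assume the triangle inequality only where we say \emph{metric}. Given $\gamma>0$, two points are \emph{close} if their distance is less than $\gamma$. A \emph{$\gamma$-packing} is a set in which no two points are close, and $M(\gamma)$ is the largest size of one.

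\paragraph{The multiclass learning framework.}
The label set $\Y$ is countable, of size $2\le k\le\infty$. Examples $Z_i=(X_i,Y_i)$ are drawn iid from an unknown distribution, and $Z=(X,Y)$ is a further independent example. The risk of $g:\X\to\Y$ is $\err(g)=\P(g(X)\ne Y)$.

A family $A=(A_y)_{y\in\Y}$ of measurable sets is \emph{$\gamma$-separated} if no point of $A_y$ is close to a point of $A_{y'}$ for $y\ne y'$. The \emph{optimal margin risk} is
\[
R_\gamma=\inf\{\P(X\notin A_Y): A\text{ is $\gamma$-separated}\}.
\]
In a metric space this is the benchmark of \citet{KW14}: the least probability of $f(X,Y)-\sup_{y\ne Y}f(X,y)<2$ over score functions that are $(2/\gamma)$-Lipschitz in $x$. Indeed, the sets on which each label leads by at least $2$ are $\gamma$-separated, and conversely one can take $f(x,y)=-2\min\{1,d(x,A_y)/\gamma\}$.

Once $A$ is fixed, we call $(x,y)$ \emph{good} if $x\in A_y$, and \emph{bad} otherwise. Two close good examples have the same label. The learner does not know which examples are good.

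\paragraph{Storing and voting.}
Our learners scan $Z_1,\dots,Z_n$ and store some of them. Call a storage rule \emph{monotone} if an example that would be stored at some step would also have been stored had it arrived at any earlier step. For such a rule, the probability that $Z$ would be stored after $Z_n$ is at most the probability that $Z_j$ is stored, for each $j\le n$. Averaging over $j$ gives
\begin{equation}\label{eq:store}
\P(Z\text{ would be stored})\le\frac1n\,\E[\text{number of stored examples}].
\end{equation}
The stored examples will define a finite partition $\Pi$ of $\X$. Let $r(\Pi)$ be the least risk of a classifier that is constant on each cell. The \emph{voting classifier} gives each cell the most frequent label among those of $Z_{n+1},\dots,Z_{2n}$ that fall in it; ties and empty cells are handled by a fixed rule. Put
\[
\Phi_n(R,B)=R+2\sqrt{\frac{RB}{n}}+\frac{4B}{n}.
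\]

\begin{lemma}\label{lem:vote}
If $\E|\Pi|\le B$ and $\E\,r(\Pi)\le R+B/n$, then the voting classifier has expected risk at most $\Phi_n(R,B)$.
\end{lemma}

The bound does not involve $k$. The proof is in Appendix~\ref{app:base}.

\section{Risk bounds}

Section~\ref{sec:base} records the two baselines from the Introduction. Section~\ref{sec:tree} defines our classifier and proves (\ref{eq:intro}).

\subsection{Two baselines}\label{sec:base}

\begin{proposition}\label{prop:base}
For every $k\le\infty$, the following are attainable from $2n$ examples.
\begin{itemize}
\item[(a)] If $M=M(\gamma)\le n$, exhaustive search has expected risk at most
\[
R_\gamma+\frac Mn+\sqrt{\frac{M\log(en/M)}{2n}}.
\]
\item[(b)] In a metric space, voting in the cells of a greedy $\gamma/2$-net has expected risk at most $\Phi_n(R_\gamma,M(\gamma/2)+1)$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:base}. Every labeling of a $\gamma$-packing is $\gamma$-separated, so the usual VC lower bounds apply with dimension $M$ \citep[Chapter 14]{DGL96}. Together with (a), they show that at any fixed small accuracy the sample complexity is $\Theta(M)$, uniformly in $k$.

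\subsection{Exception trees}\label{sec:tree}

Fix $\gamma>0$ and an integer $1\le t\le k-1$. We grow a rooted tree whose root is empty and whose other nodes are examples. The \emph{route} of a point $x$ starts at the root and repeatedly moves to the oldest child that is close to $x$, stopping when there is none. Its length is the number of moves. Routes do not depend on the label of $x$.

\begin{enumerate}
\item Let $T_0$ be the root alone. For $j=1,\dots,n$, compute the route of $X_j$ in $T_{j-1}$. If its length is less than $t$ and none of its nodes has label $Y_j$, add $Z_j$ as a child of its last node. Call the resulting tree $T_j$, and put $T=T_n$.
\item Partition $\X$ according to the last node of the route in $T$. Output the voting classifier $g_{\gamma,t}$ of this partition $\Pi$.
\end{enumerate}

Each node is thus an exception to all of its ancestors: it is close to them, and its label differs from theirs. We will use one property repeatedly:
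\begin{quote}
$(*)$ The route of $x$ in $T_j$ is the initial part of its route in $T$ that consists of the nodes with index at most $j$.
\end{quote}
This holds because indices increase along a route, and a younger child never takes precedence over an older one. In particular, the storage rule is monotone.

\subsubsection{Bounding the size}

\begin{lemma}\label{lem:size}
Let $M=M(\gamma)$. Then $T$ has at most $\binom{M+t}{t}$ nodes, including the root, and a route is found with at most $M+t$ distance computations.
\end{lemma}

\begin{proof}
No two siblings are close. Also, if $v'$ is an older sibling of $v$, then no descendant of $v$ is close to $v'$, since its route chose $v$ over $v'$.

Let $v_1,\dots,v_s=v$ be the path from the root to $v$, and let $E$ be the set of all older siblings of $v_1,\dots,v_s$. By the above, $E\cup\{v\}$ is a $\gamma$-packing. The node $v$ is determined by the numbers of older siblings of $v_1,\dots,v_s$, which sum to at most $M-1$. So there are at most $\binom{M-1+s}{s}$ nodes at depth $s$, and the sum over $0\le s\le t$ is $\binom{M+t}{t}$.

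Likewise, $E$ together with the children of $v$ is a $\gamma$-packing. A route ending at $v$ examines only these nodes and $v_1,\dots,v_s$.
\end{proof}

\subsubsection{Exchanging the test point with a prototype}

Fix a $\gamma$-separated family $A$, and let $R=\P(Z\text{ is bad})$. Let $W_1,W_2,\dots$ be the examples on the route of $X$ in $T$. Define the event
\[
\mathcal E_s=\{W_s\text{ exists, and each of }W_1,\dots,W_{s-1}\text{ is bad and has a label other than }Y\}.
\]

\begin{lemma}\label{lem:swap}
For $1\le s\le t$ and every measurable set $S$ of pairs of examples,
\[
\P\bigl(\mathcal E_s,\ (Z,W_s)\in S\bigr)=\P\bigl(\mathcal E_s,\ (W_s,Z)\in S\bigr).
\]
\end{lemma}

\begin{proof}
Fix $j\le n$. By $(*)$ and the storage rule, the event that $\mathcal E_s$ holds and $W_s$ is the node created at step $j$ is the intersection of three events:
\begin{itemize}
\item $X$ and $X_j$ have the same route in $T_{j-1}$, and its length is $s-1$;
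\item every example on that route is bad, and has a label different from both $Y$ and $Y_j$;
\item $X$ and $X_j$ are close.
\end{itemize}
This description involves only $Z_1,\dots,Z_j$ and $Z$, and is unchanged when $Z$ and $Z_j$ are exchanged. The exchange also preserves the joint distribution. Summing over $j$ proves the claim.
\end{proof}

A bad prototype can cause an error on a good test point. Lemma~\ref{lem:swap} matches such an error with a correct prediction on a bad test point, which the benchmark has already counted as lost.

\begin{lemma}\label{lem:approx}
$\E\,r(\Pi)\le\rho_tR_\gamma+\E|T|/n$, with $\rho_t$ as in (\ref{eq:intro}) and $1/\infty=0$.
\end{lemma}

\begin{proof}
We label the cells, for the analysis only, as follows. If the path to a node contains a good example, use the label of the first one. If it does not, and the node has depth $t$, then the path carries $t$ distinct labels; use a uniformly random one of the other $k-t$ (any label if $k=\infty$). Label the remaining cells arbitrarily. Call this classifier $h$.

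For $1\le s\le t$ define
\begin{align*}
a_s&=\P(\mathcal E_s,\ Z\text{ good},\ W_s\text{ good}),\\
b_s&=\P(\mathcal E_s,\ Z\text{ good},\ W_s\text{ bad, same label}),\\
c_s&=\P(\mathcal E_s,\ Z\text{ good},\ W_s\text{ bad, different labels}).
\end{align*}
Suppose $Z$ is good. Every good example on its route is close to it, and so has label $Y$. If the label $Y$ first occurs on the route at $W_s$, we are therefore in the event defining $a_s$ or $b_s$. If it never occurs, then either the route has length $t$, which is the event defining $c_t$, or $Z$ would be stored. By (\ref{eq:store}),
\begin{equation}\label{eq:good}
1-R\le\sum_s(a_s+b_s)+c_t+\frac{\E|T|}{n}.
\end{equation}

Next consider the events $\{\mathcal E_s,\ W_s\text{ is good and has label }Y\}$. They are disjoint, and $h(X)=Y$ on each. The part where $Z$ is good has probability $a_s$. The part where $Z$ is bad has probability $b_s$, by Lemma~\ref{lem:swap}. The event defining $c_t$ is disjoint from all of these, and on it $h$ is correct with probability at least $1/(k-t)$. Hence
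\begin{equation}\label{eq:acc}
\P(h(X)=Y)\ge\sum_s(a_s+b_s)+\frac{c_t}{k-t}.
\end{equation}

Finally, $c_1\ge\dots\ge c_t$, because the defining events are nested. By Lemma~\ref{lem:swap}, $c_s\le\P(\mathcal E_s,\ Z\text{ bad},\ W_s\text{ good})$, and these events are disjoint for different $s$. Therefore $tc_t\le R$. Combining this with (\ref{eq:good}) and (\ref{eq:acc}),
\[
\E\,r(\Pi)\le\P(h(X)\ne Y)\le R+\frac Rt\left(1-\frac1{k-t}\right)+\frac{\E|T|}{n}.
\]
The tree does not depend on $A$, so we may take the infimum over $A$.
\end{proof}

\subsubsection{Combined bound}

Lemmas~\ref{lem:vote}, \ref{lem:size} and \ref{lem:approx} together give our first main result.

\begin{theorem}\label{thm:tree}
In every semimetric space, for every distribution, every $\gamma>0$ with $M=M(\gamma)<\infty$, and every integer $1\le t\le k-1$,
\[
\E\,\err(g_{\gamma,t})\le\rho_tR_\gamma+2\sqrt{\frac{\rho_tR_\gamma B}{n}}+\frac{4B}{n},
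\qquad B=\E|T|\le\binom{M+t}{t}.
\]
Training takes at most $2n(M+t)$ distance computations, and a prediction at most $M+t$. In particular, for $0<\eps<1$ and $t=\min\{k-1,\lceil2/\eps\rceil\}$, the expected risk is at most $R_\gamma+\eps$ once $n\ge C\binom{M+t}{t}/\eps^2$, where $C$ is a universal constant.
\end{theorem}

The algorithm does not need to know $M$. For $k=2$ we have $B\le M+1$, so the sample size is linear in $M$. Each further class multiplies the bound by up to $M$.

\section{Computational lower bounds}\label{sec:lower}

We now show that a superlinear dependence on $M$ is unavoidable in polynomial time. In this section a \emph{learner} receives the entire distance matrix of a finite metric space, the parameters $\gamma$, $k$ and $M$, and $n=n(M,k)$ iid examples. It outputs a label for every point. It is \emph{efficient} if it runs in randomized polynomial time, and \emph{$\eps$-accurate} if its expected risk is at most $R_\gamma+\eps$ whenever $M(\gamma)\le M$.

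\subsection{Assumptions and statements}\label{sec:assume}

Let $\Sigma$ be a finite abelian group. A distribution $Q$ on $\Sigma^\lambda$ is \emph{pairwise uniform} if any two coordinates are jointly uniform. A \emph{constraint} on $m$ variables is a list $(v_i,b_i)_{i\le\lambda}$, where $v_1,\dots,v_\lambda$ are distinct uniformly random elements of $[m]$ and $b_i\in\Sigma$. In a \emph{null} instance, all the $b_i$ are independent and uniform. In a \emph{planted} instance with noise $\eta$, a uniform secret $z\in\Sigma^m$ is drawn once. Each constraint then draws $s\sim(1-\eta)Q+\eta\,\mathrm{Unif}(\Sigma^\lambda)$ independently, and sets $b_i=s_i-z_{v_i}$.

\begin{hypothesis}
Fix $\Sigma$, $\lambda$, a pairwise uniform $Q$, and $\eta,\zeta\in(0,1)$. No family of polynomial-size circuits distinguishes planted from null instances with $\lfloor m^{3/2-\zeta}\rfloor$ constraints, with advantage $1/3$ for all large $m$.
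\end{hypothesis}

For $\Sigma=\Z_2$ and uniform algorithms, this is a case of Conjecture~1.5 of \citet{FPV18}, who proved it for statistical query algorithms; see also \citet{BKS13}. We need larger alphabets, for which \citet{KMOW17} proved the corresponding sum-of-squares lower bound for refutation. We write H$^+$ for the stronger hypothesis in which $\lambda$ and $|\Sigma|$ may grow polylogarithmically in $m$.

\begin{theorem}\label{thm:fixed}
Assume H, and that one-way functions secure against polynomial-size circuits exist. Fix $k\ge225$ and any constant $C$. No efficient learner is $\frac1{2000}$-accurate with $n\le CM$ examples.
\end{theorem}

\begin{theorem}\label{thm:poly}
Assume H$^+$, and fix $\zeta\in(0,1)$. No efficient learner is $\frac1{2k}$-accurate for all $k$ with $n\le M^{3/2-\zeta}\,2^{o(\sqrt k)}$ examples. The hard instances have $k=\Theta(\log^2M)$.
\end{theorem}

By Proposition~\ref{prop:base}(a), an inefficient learner needs only $O(M)$ examples in the first setting and $O(Mk^2\log k)$ in the second.

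\subsection{The reduction}

We take $\Y=\Z_k$ and $\Sigma=\Z_k\times\Z_2\times\Z_q$, and write $s_i=(\omega_i,\tau_i,\sigma_i)$. Both theorems use the following distribution, constructed in Appendix~\ref{app:Q}.

\begin{lemma}\label{lem:Q}
Let $(q,u,\lambda,k)$ be either $(4,1,24,225)$, or $(2,u,512u^2,4096u^2)$ with $u\ge2$. There is a pairwise uniform $Q$ on $\Sigma^\lambda$ such that:
\begin{itemize}
\item[(a)] at least $u$ positions always have $\tau_i=1$;
\item[(b)] the $\sigma_i$ at positions with $\tau_i=1$ are independent and uniform, given all other entries of $s$;
\item[(c)] with probability at least $\beta=(1-1/k)^2/(2q\lambda)$, every position has $(\omega_i,\tau_i)=(0,1)$ or $(\tau_i,\sigma_i)=(0,0)$.
\end{itemize}
\end{lemma}

In both cases $\beta$ exceeds $1/k$, the accuracy of a blind guess.

\paragraph{From constraints to points.}
A \emph{slot} is a pair $\xi=(v,a)$ with $v\in[m]$ and $a\in\Z_k\times\Z_2$; there are $2km$ slots. Each slot has a graph $G_\xi$, to be specified, whose vertices are split into $q$ equal parts indexed by $\Z_q$. Given $N$ constraints, we turn each one into a separate labeled point:
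\begin{enumerate}
\item Draw a uniform label $Y\in\Z_k$.
\item For each $i\le\lambda$, write $b_i+(Y,0,0)=(a_i,c_i)$ with $a_i\in\Z_k\times\Z_2$ and $c_i\in\Z_q$.
\item In each slot $\xi_i=(v_i,a_i)$, the point \emph{occupies} a uniformly random vertex of part $c_i$ of $G_{\xi_i}$.
\end{enumerate}
Two distinct points are at distance $1$ if they occupy adjacent vertices in some common slot, and at distance $2$ otherwise. This is a metric. We set $\gamma=2$, and give the learner the uniform distribution on the $N$ labeled points. On a null instance the $b_i$ mask $Y$ completely, so the labels are uniform and independent of the metric.

\paragraph{The planted classifier.}
On a planted instance, write $z_v=(z'_v,z''_v)$ with $z''_v\in\Z_q$. Call the slot $(v,a)$ \emph{owned by $y$} if $z'_v+a=(y,1)$, and \emph{free} if no label owns it. By construction,
\begin{equation}\label{eq:decode}
z'_{v_i}+a_i=(\omega_i+Y,\tau_i),\qquad z''_{v_i}+c_i=\sigma_i.
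\end{equation}
In the graph of a free slot, each part will contain a designated independent set, its \emph{core}. Let $A_y$ be the set of points with label $y$ such that each of their slots $(v,a)$ either is owned by $y$, or is free and is occupied in the core of part $-z''_v$.

This family is $2$-separated. Indeed, a slot shared by a point of $A_y$ and a point of $A_{y'}$, $y'\ne y$, must be free, and then both points occupy vertices of the same core. By (\ref{eq:decode}), a point belongs to $A_Y$ whenever the event of Lemma~\ref{lem:Q}(c) holds and its vertices in free slots fall in cores.

Thus free slots keep the classes apart. Owned slots may contain many close pairs, and we will use them to keep the packing number small.

\paragraph{From a learner to a test.}
For $\theta>0$, the \emph{$\theta$-test} runs the learner $N$ times on independent samples. It accepts if some run labels more than a $1/k+\theta$ fraction of the $N$ points correctly.

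\begin{lemma}\label{lem:test}
Suppose $n\le\theta N/2$.
\begin{itemize}
\item[(a)] If the labels are iid uniform and independent of the metric, the test accepts with probability at most $Ne^{-\theta^2N/2}$.
\item[(b)] If the learner is $\eps$-accurate, $M(2)\le M$ and $1-R_2\ge1/k+\eps+2\theta$, the test rejects with probability at most $e^{-\theta N}$.
\end{itemize}
\end{lemma}

\begin{proof}
In (a), each point outside the sample of a run is labeled correctly with probability at most $1/k$, independently, given what that run has seen. At most $\theta N/2$ points are sampled. Apply Hoeffding's inequality and a union bound over the runs. In (b), each run has expected accuracy at least $1/k+2\theta$, so it exceeds $1/k+\theta$ with probability at least $\theta$.
\end{proof}

\subsection{A growing number of classes}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Use the second case of Lemma~\ref{lem:Q} with $u=\lceil2\log_2m\rceil$, and set
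\[
\eta=\frac1{20},\qquad N=\lfloor m^{3/2-\zeta/2}\rfloor,\qquad M=2km,\qquad\theta=\frac1{8k}.
\]
Each $G_\xi$ is a single edge. Its two endpoints are the two parts, and also the two cores. Consider a planted instance, and condition on $z$, so that the points are iid.

A point lies in $A_Y$ with probability at least $(1-\eta)\beta=1.9(1-1/k)^2/k\ge1.8/k$. By Hoeffding's inequality, with probability $1-o(1)$,
\[
1-R_2\ge\frac{1.75}{k}=\frac1k+\frac1{2k}+2\theta.
\]

In each slot, the points of a $2$-packing occupy at most one endpoint. So there is a map $\psi$ from slots to $\Z_2$ with which they all agree, meaning that $c_i=\psi(\xi_i)$ for every $i$. Fix $\psi$. By Lemma~\ref{lem:Q}(a,b) and (\ref{eq:decode}), a point drawn through $Q$ agrees with $\psi$ with probability at most $2^{-u}\le m^{-2}$. A noise point agrees with probability $2^{-\lambda}\le m^{-2}$. There are $2^M$ maps, so
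\[
\P(M(2)\ge M)\le2^M\binom NMm^{-2M}\le(2m^{-1/2})^M=o(1).
\]

Since $\sqrt k=\Theta(\log m)$, the supposed learner uses $n\le m^{3/2-\zeta+o(1)}\le\theta N/2$ examples. By Lemma~\ref{lem:test}, the test accepts planted instances with probability $1-o(1)$ and null instances with probability $o(1)$. It runs in polynomial time, which contradicts H$^+$.
\end{proof}

\subsection{A fixed number of classes}

For fixed $k$, single edges leave a packing that contains a fixed fraction of the points, whereas we need an arbitrarily small fraction. We would like owned slots to carry graphs without large independent sets. But the reduction does not know which slots are owned. We get around this by using two kinds of graphs that the learner cannot tell apart.

We use the following consequence of the 2-to-2 Games Theorem \citep{KMS18}, obtained through the reduction of \citet{DMR09}. A stronger form has been announced by \citet{OAI26b}.
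\begin{quote}
For every $\delta>0$ and every language in NP, there is a polynomial-time map from strings to graphs with two properties. Members are mapped to graphs that become $4$-colorable after deleting at most a $\delta$ fraction of the vertices. Nonmembers are mapped to graphs in which every independent set has at most a $\delta$ fraction of the vertices.
\end{quote}
Replace each output graph by four disjoint copies of itself, which preserves both properties. For a member, give the deleted vertices color $0$ and shift the colors by $j$ in the $j$th copy. This splits the graph into four equal parts, each with an independent core that contains at least a $1-\delta$ fraction of the part.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
A learner for more labels can be run on $225$ of them, so let $k=225$ and use the first case of Lemma~\ref{lem:Q}. With $\eps=1/2000$ and $\theta=10^{-4}$ we have
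\[
\beta>0.00516>\frac1k+\eps+2\theta.
\]
Choose a constant $\delta>0$ such that
\begin{equation}\label{eq:delta}
(1-\delta)^{25}\beta>\frac1k+\eps+2\theta\qquad\text{and}\qquad3C\delta\le\frac\theta2.
\end{equation}
Set $\eta=\delta$, $N=\lfloor m^{6/5}\rfloor$ and $M=\lfloor3\delta N\rfloor$. The supposed learner then uses $n\le\theta N/2$ examples.

One-way functions yield a length-doubling pseudorandom generator \citep{HILL99}, whose range is a language in NP. Apply the map above to this language. Choose the seed length $\ell=m^{\Theta(1)}$ so that the graphs have at most $m^{1/10}$ vertices. The image of a pseudorandom string has parts and cores as described. The image of a uniform string has, with probability at least $1-2^{-\ell}$, no independent set of relative size above $\delta$.

In the reduction, every $G_\xi$ is the image of an independent pseudorandom string. By Lemma~\ref{lem:test}(a), the test accepts a null instance with probability $o(1)$, for every choice of these graphs. We show in three steps that it accepts a planted instance with probability $1-o(1)$.

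\emph{Step 1: owned slots do not need their parts.}
Condition on $z$, and on the label and slots of a point and its values $c_i$ in free slots. By Lemma~\ref{lem:Q}(b) and (\ref{eq:decode}), its values $c_i$ in owned slots are independent and uniform; the same holds for a noise point. The parts have equal size. So the labeled metric space has the same distribution if, in each owned slot, a point simply occupies a uniformly random vertex of the whole graph.

\emph{Step 2: change the graphs of the owned slots.}
In the experiment of Step~1, let the graphs of the owned slots be images of independent uniform strings instead. This changes the probability of acceptance by $o(1)$. Otherwise we could fix $z$ and the graphs and parts of the free slots, and obtain polynomial-size circuits that distinguish polynomially many independent pseudorandom strings from uniform ones. A hybrid argument would then break the generator.

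\emph{Step 3: the modified experiment is accepted.}
Condition on $z$ and all the graphs, so that the points are iid. Except with probability $2km\,2^{-\ell}=o(1)$, no owned slot has an independent set of relative size above $\delta$; assume this.

A point lies in $A_Y$ with probability at least $(1-\eta)\beta(1-\delta)^\lambda=(1-\delta)^{25}\beta$. By (\ref{eq:delta}) and Hoeffding's inequality, $1-R_2\ge1/k+\eps+2\theta$ with probability $1-o(1)$.

In each owned slot $\xi$, the points of a $2$-packing occupy an independent set $J_\xi$ of $G_\xi$. Fix a family $(J_\xi)$ of independent sets. A point drawn through $Q$ has an owned slot, by Lemma~\ref{lem:Q}(a), and its vertex there is uniform. So the probability that a point occupies a vertex of $J_\xi$ in each of its owned slots $\xi$ is at most $\eta+\delta=2\delta$. By Hoeffding's inequality and a union bound over the families,
\[
\P(M(2)>3\delta N)\le2^{2km\cdot m^{1/10}}e^{-2\delta^2N}=o(1).
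\]
By Lemma~\ref{lem:test}(b), the test accepts with probability $1-o(1)$.

The original reduction therefore accepts planted instances with probability $1-o(1)$. Its graphs are independent of the instance, so by averaging we may fix them and their parts. The result is a family of polynomial-size circuits that contradicts H.
\end{proof}

In both proofs all nonzero distances are $1$ or $2$. Hence the theorems still hold if the learner is promised $M(\gamma')\le M$ at any scale $\gamma'\in(\gamma/2,\gamma]$. By Proposition~\ref{prop:base}(b), they fail at $\gamma'=\gamma/2$.

\section{Extensions}

\subsection{Choosing the margin and the depth}

The structural risk minimization of \citet{KW14} loses a factor of $4$ in all. Ours loses none. Let $\hat g$ be a classifier $g_{\gamma,t}$ with the fewest errors on a third sample of size $n$.

\begin{corollary}
The classifier $\hat g$ is computable in time polynomial in $n$, and
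\[
\E\,\err(\hat g)\le\inf_{\gamma>0}\ \inf_{1\le t\le k-1}\Phi_n\left(\rho_tR_\gamma,\binom{M(\gamma)+t}{t}\right)+2\sqrt{\frac{2\log(5n^3)}{n}}.
\]
\end{corollary}

\begin{proof}
All depths $t\ge n$ give the same tree. The predictions of $g_{\gamma,t}$ on the third sample depend on $\gamma$ only through which of the $\binom{3n}{2}$ sample distances are below it. So there are at most $5n^3$ patterns of predictions, and they can be enumerated. Condition on the first two samples. By symmetrization and Massart's finite class lemma, the expected risk of $\hat g$ exceeds that of any fixed $g_{\gamma,t}$ by at most the last term. Now apply Theorem~\ref{thm:tree}.
\end{proof}

\subsection{What remains open}

Our lower bounds are conditional, and they do not match Theorem~\ref{thm:tree}. We do not know whether $O(M)$ examples suffice in polynomial time for $3\le k<225$. For unrestricted $k$, Theorem~\ref{thm:poly} rules out sample size $M^c\operatorname{poly}(k/\eps)$ for $c<3/2$. We do not know whether some larger constant $c$ is attainable, or whether the exponent must grow with $k$ and $1/\eps$ as ours does.

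\appendix

\section{Voting and baseline proofs}\label{app:base}

\begin{proof}[Proof of Lemma~\ref{lem:vote}]
Condition on $\Pi$. Consider a cell of mass $\mu>0$, with label distribution $p$ and most likely label $y^*$. Suppose it receives $j\ge1$ examples, with label frequencies $\hat p$ and winner $\hat y$. Then
\[
\E[p_{y^*}-p_{\hat y}]=\E[\hat p_{y^*}-p_{\hat y}]\le\E[\hat p_{\hat y}-p_{\hat y}]\le\E\|\hat p-p\|_2\le\sqrt{\frac{2(1-p_{y^*})}{j}},
\]
since $\E\|\hat p-p\|_2^2=(1-\|p\|_2^2)/j$. For $j\sim\mathrm{Bin}(n,\mu)$ we have $\E[\mathbf 1_{\{j\ge1\}}/j]\le\E[2/(j+1)]\le2/(n\mu)$ and $\mu\,\P(j=0)\le1/n$. So the cell contributes at most $2\sqrt{\mu(1-p_{y^*})/n}+1/n$ to the excess over $r(\Pi)$.

The quantities $\mu(1-p_{y^*})$ sum to $r(\Pi)$. By Cauchy--Schwarz, first over the cells and then over $\Pi$, the expected risk is at most $\bar r+2\sqrt{\bar rB/n}+B/n$, where $\bar r=\E\,r(\Pi)$. Substituting $\bar r\le R+B/n$ gives the claim.
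\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:base}]
Fix a $\gamma$-separated family, and let $R=\P(Z\text{ is bad})$.

(a) The candidates are the nearest-neighbor rules on subsets of $Z_1,\dots,Z_n$ of size at most $M$. There are at most $(en/M)^M$ of them, and we output one with the fewest errors on $Z_{n+1},\dots,Z_{2n}$. By the maximal form of Hoeffding's inequality, its expected risk exceeds that of the best candidate by at most $\sqrt{M\log(en/M)/2n}$. One candidate is obtained by storing each good example that is not close to a stored one. This rule is monotone and stores a $\gamma$-packing. A good $Z$ that would not be stored is classified correctly, so by (\ref{eq:store}) this candidate has expected risk at most $R+M/n$.

(b) Store each example at distance at least $\gamma/2$ from all stored ones. Assign $x$ to the oldest stored example at distance less than $\gamma/2$, with one extra cell for the remaining points. By (\ref{eq:store}), the extra cell has expected mass at most $M(\gamma/2)/n$. In every other cell all points are close, so the good examples in it share a label. Hence $\E\,r(\Pi)\le R+M(\gamma/2)/n$, and Lemma~\ref{lem:vote} applies.

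In both parts, take the infimum over the family.
\end{proof}

\section{Construction of the planted distribution}\label{app:Q}

\begin{proof}[Proof of Lemma~\ref{lem:Q}]
Put $\bar u=\max\{u,2\}$ and
\[
w_1=\frac{\lambda(\lambda-1)}{2k^2\,\bar u(\bar u-1)},\qquad
w_2=\frac{\lambda(\lambda-1)}{4k^2},\qquad
w_3=\frac\lambda k-\bar uw_1-2w_2.
\]
Then $w_3\ge\frac\lambda k(1-\frac\lambda k)>0$ and $w_1+w_2+w_3\le\lambda/k<1$.

\paragraph{Marks.}
We first mark some of the $\lambda$ positions with bits.
\begin{itemize}
\item With probability $w_1$, mark a uniform set of $\bar u$ positions with a common uniform bit.
\item With probability $w_2$, mark a uniform ordered pair of distinct positions with $0$ and $1$.
\item With probability $w_3$, mark one uniform position with a uniform bit.
\item Otherwise mark nothing.
\end{itemize}
A given position has a given mark with probability $1/(2k)$, and two given positions have two given marks with probability $1/(4k^2)$. So the states of any two positions (unmarked, $0$ or $1$) are independent.

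Let $F$ be the event that exactly $u$ positions are marked, all with $1$. Let $U$ be the event that positions $1$ and $2$ are unmarked, so $\P(U)=(1-1/k)^2$. We claim that $\P(F\cap U)\ge1/\lambda$. In the first case of the lemma,
\[
\P(F\cap U)=\frac{w_3}{2}\cdot\frac{\lambda-2}{\lambda}\ge\frac{22}{450}\cdot\frac{201}{225}>\frac1{24}.
\]
In the second, $w_1\ge\lambda^2/(2k^2u^2)=1/(128u^2)$, and
\[
\P(F\cap U)\ge\frac{w_1}{2}\left(1-\frac{2u}{\lambda}\right)\ge\frac1{512u^2}.
\]
Hence $\kappa=\P(U)/(\lambda\,\P(F\cap U))$ is at most $1$.

\paragraph{Colors.}
Next we draw a coloring $\chi:[\lambda]\to\Z_2\times\Z_q$. If $F$ holds, then with probability $\kappa$ we let $\chi$ be constant, with a uniform value. In all other cases $\chi$ is a uniform coloring that uses each color exactly $\lambda/(2q)$ times. Given the marks, each $\chi(i)$ is uniform. Given $U$, the coloring is constant with probability exactly $1/\lambda$, so
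\[
\P(\chi(1)=\chi(2)\mid U)=\frac1\lambda+\left(1-\frac1\lambda\right)\frac{\lambda/(2q)-1}{\lambda-1}=\frac1{2q}.
\]
The law of $\chi$ given the marks is invariant under permutations of the colors. Hence $(\chi(1),\chi(2))$ is uniform given $U$. By symmetry the same holds for every pair of positions.

\paragraph{Symbols.}
With fresh randomness at each position, a position marked $\tau$ receives $(0,\tau,\sigma)$ with $\sigma$ uniform. An unmarked position $i$ receives $(\omega,\chi(i))$ with $\omega$ uniform in $\Z_k\setminus\{0\}$. The two preceding paragraphs show that the resulting symbols are pairwise uniform. Finally, at every position with $\tau_i=1$ we redraw $\sigma_i$ uniformly. This acts independently on each position and preserves the uniform law on $\Sigma$. So it preserves pairwise uniformity, and it gives (b).

If $\chi$ is constant, then $F$ holds and $u$ marked positions have $\tau_i=1$. Otherwise at least $\lambda/2-\bar u\ge u$ unmarked positions have $\tau_i=1$. This gives (a). The event in (c) holds whenever $\chi$ is constant with value $(0,0)$. That has probability $\kappa\,\P(F)/(2q)\ge\P(U)/(2q\lambda)=\beta$.
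\end{proof}

\end{document}
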